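# A Remainder-Free Derivation of the Efficient Influence Functions for Indirect Standardization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Indirect standardization evaluates a healthcare provider by comparing the outcomes of its patients with those of similar patients across all providers. Susmann et al. (2024) obtained the efficient influence functions of the resulting parameters from a delta-method calculation for discrete data and a von Mises expansion. We prove their theorem in a few lines from an exact identity for the change in the parameter between two laws. No nuisance function is differentiated and no remainder arises. The only analytic input is the continuity of the propensity score. Covariates are arbitrary, outcomes may be unbounded, and overlap is not required. The same identity extends the theorem to all Hellinger-differentiable paths along which the outcome has a bounded second moment.

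**Keywords:** efficient influence function; indirect standardization; pathwise differentiability; provider profiling

## 1 Introduction

Provider profiling compares healthcare providers through the outcomes of their patients, and must allow for the fact that different providers see different patients. Indirect standardization does so by asking how a provider's own patients would have fared under the care usually received by patients like them. Daignault and Saarela (2017) formulated this question causally and proposed a doubly robust estimator. Susmann et al. (2024) developed the nonparametric theory. The result they name as their primary contribution is their Theorem 2, which gives the efficient influence functions (EIFs) of the indirect parameters. That theorem is the subject of this article. (Numbering refers to the October 2024 arXiv version.)

The existing routes to the theorem are of two kinds. The first finds a candidate and verifies it through a von Mises expansion. Susmann et al. (2024) proceed in this way, and Susmann and D'Alessandro (2026) quote their formula. Up to a normalizing factor, the excess risk is an expected conditional covariance, whose expansion is well known (Robins et al., 2008; Kennedy, 2023, Example 4). To obtain a derivative from such an expansion, one must show that its remainder is negligible along submodels.

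The second route differentiates the outcome regression along a submodel, applies the product and quotient rules, and rewrites the result as an inner product with the score (Newey, 1994; Hines et al., 2022; Rotnitzky et al., 2021). Luedtke and Chung (2024) and Chen et al. (2026) give rigorous frameworks for general submodels. They combine differentiability along a dense class of scores with a Lipschitz bound in Hellinger distance.

Our proof needs neither a remainder bound nor the derivative of a regression. We write the difference quotient of the parameter *exactly* as the inner product of the score with a function $\mathsf G$. In $\mathsf G$, the outcome regression is frozen at the base law, and only the propensity score and its mean move. The theorem follows because these two bounded quantities are continuous.

The algebra behind this identity is the familiar algebra of double robustness, and obtaining a derivative from a continuous slope is Carathéodory's device (Kuhn, 1991). Our contribution is the proof that results from combining them. The influence functions themselves are due to the authors above.

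Section 2 defines the parameters, and Section 3 states the theorem and the identity. Section 4 considers the associated targeted estimator, and Section 5 compares the proofs. The whole proof of the main theorem is Section A.1 of the Supplemental Material.

## 2 Causal Framework

An observation is $O=(W,A,Y)$, where $W$ collects patient covariates, $A\in\{1,\dots,m\}$ is the provider, and $Y$ is a real outcome. We fix a provider $a'$ and suppress it from the notation.

**Notation.** Write $Pf=\int f\,dP$ and $T=\mathbb I[A=a']$, and let
$$
p_P=PT,\qquad \pi_P=\mathsf E_P[T\mid W],\qquad \mu_P=\mathsf E_P[Y\mid W].
$$
We fix versions of the conditional expectations that are defined everywhere, with $0\le\pi_P\le1$. The nonparametric model $\mathcal M$ consists of all laws with $P|Y|<\infty$ and $p_P>0$. These two conditions serve to make the parameters well defined. In particular, $\pi_P$ may vanish on a set of positive probability.

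### 2.1 Causal Estimands

The provider's observed and expected mean outcomes are
$$
\psi_1(P)=\frac{P[TY]}{p_P},\qquad \psi_2(P)=\frac{P[T\mu_P]}{p_P}.
$$
They are compared through the excess risk $\psi_{\mathrm D}=\psi_1-\psi_2$ and the standardized ratio $\psi_{\mathrm R}=\psi_1/\psi_2$. Statements about the ratio presuppose $\psi_2(P)\ne0$.

### 2.2 Causal Identification

Suppose the provider's patients were reassigned by independent draws from the law of $A$ given $W$. In the absence of unmeasured confounding, their mean outcome would be $\psi_2(P)$ (Daignault and Saarela, 2017; Susmann et al., 2024). Our results concern the observed-data parameters and use no causal assumption.

## 3 Efficiency Theory

We use the standard definition of the EIF in a nonparametric model (van der Vaart, 1998, Section 25.3; Kennedy, 2023, Section 3). For a bounded measurable $s$ with $Ps=0$, the laws
$$
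dP_t=(1+ts)\,dP \tag{1}
$$
belong to $\mathcal M$ for small $|t|$ and form a submodel with score $s$. A mean-zero function $\mathsf D\in L_2(P)$ is the EIF of $\psi$ at $P$ if, for every such $s$,
$$
\frac{d}{dt}\psi(P_t)\Big|_{t=0}=P[\mathsf D s]. \tag{2}
$$
These scores are dense among the mean-zero elements of $L_2(P)$. The EIF is therefore unique, and its variance is the efficiency bound.

Theorem 1 is Theorem 2 of Susmann et al. (2024), with its implicit integrability requirement made explicit. The formula for $\mathsf D_1$ appears in their supplement.

**Theorem 1 (EIFs of the indirect parameters).** *For $P\in\mathcal M$, let*
$$
\begin{aligned}
\mathsf D_1(P)&=\frac{T\{Y-\psi_1(P)\}}{p_P},\\
\mathsf D_2(P)&=\frac{\pi_P(Y-\mu_P)+T\{\mu_P-\psi_2(P)\}}{p_P},\\
\mathsf D_{\mathrm D}(P)&=\mathsf D_1(P)-\mathsf D_2(P),\\
\mathsf D_{\mathrm R}(P)&=\frac{\mathsf D_1(P)}{\psi_2(P)}-\frac{\psi_1(P)}{\psi_2(P)^2}\,\mathsf D_2(P).
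\end{aligned}
$$
*For each $k\in\{1,2,\mathrm D,\mathrm R\}$, the function $\mathsf D_k(P)$ has mean zero and satisfies (2) with $\psi=\psi_k$. It is therefore the EIF of $\psi_k$ whenever it is square integrable, and in particular whenever $PY^2<\infty$.*

Square integrability excludes no case in which an EIF exists, because (2) determines an integrable mean-zero function almost surely.

The proof rests on a version of $\mathsf D_2$ that takes its outcome model from one law and its assignment model from another:
$$
\mathsf G(P,Q)=\frac{\pi_Q(Y-\mu_P)+T\{\mu_P-\psi_2(P)\}}{p_Q},\qquad\text{so that}\qquad \mathsf G(P,P)=\mathsf D_2(P).
$$

**Theorem 2 (Exact expansion).** *If $P,Q\in\mathcal M$ and $Q|\mu_P|<\infty$, then $P\,\mathsf G(P,Q)=0$ and*
$$
\psi_2(Q)-\psi_2(P)=(Q-P)\,\mathsf G(P,Q). \tag{3}
$$

The usual von Mises expansion is a rearrangement of (3). We have $p_P\mathsf D_2(P)=p_Q\mathsf G(P,Q)+(\pi_P-\pi_Q)(Y-\mu_P)$, and integrating against $Q$ gives
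$$
\psi_2(P)-\psi_2(Q)+Q\mathsf D_2(P)=\frac{Q[(\pi_P-\pi_Q)(\mu_Q-\mu_P)]}{p_P}+\Big(1-\frac{p_Q}{p_P}\Big)\{\psi_2(P)-\psi_2(Q)\}. \tag{4}
$$
The last term is missing from Theorem 3 of Susmann et al. (2024). It is of second order, so their formula for the EIF is unaffected.

Some treatments require (2) along all regular submodels, and not only along (1). The identity covers these as well, because any two laws have bounded densities with respect to their average.

**Theorem 3 (General submodels).** *Let $P,P_t\in\mathcal M$ and $s\in L_2(P)$ satisfy*
$$
\int\Big(\frac{\sqrt{dP_t}-\sqrt{dP}}{t}-\frac s2\sqrt{dP}\Big)^2\to0\qquad(t\to0).
$$
*If $PY^2<\infty$ and $\limsup_{t\to0}P_tY^2<\infty$, then (2) holds along $P_t$ for all four pairs $(\psi_k,\mathsf D_k(P))$.*

The moment condition is automatic for binary or bounded outcomes. For unbounded outcomes it cannot simply be dropped. The path $(1-t^4)P+t^4\delta_{(w,a',t^{-4})}$ has score zero, yet $\psi_1$ tends to $\psi_1(P)+1/p_P$ along it.

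## 4 Estimation

Susmann et al. (2024) apply their theorem to targeted minimum loss-based estimation (TMLE). Their Theorem 4 needs an additional hypothesis, so we record a corrected version for the indirect parameters. The argument follows the usual cross-fitting pattern (Zheng and van der Laan, 2011) and plays no part in the proof of Theorem 1.

Suppose $Y\in[0,1]$, and split an independent sample of size $n$ from $P_0\in\mathcal M$ into a fixed number $J$ of nearly equal folds. A subscript $0$ denotes a value at $P_0$. Let $\hat\pi_j\in[0,1]$ and $\hat\mu_j\in(0,1)$ be fitted without fold $j$, and put
$$
\hat\mu_j^\epsilon=\operatorname{logit}^{-1}(\operatorname{logit}\hat\mu_j+\epsilon\hat\pi_j).
$$
In empirical means $P_n$, an observation in fold $j$ is evaluated with the fits indexed by $j$. Let $\hat\epsilon$ solve the logistic score equation $P_n[\hat\pi(Y-\hat\mu^\epsilon)]=0$ whenever a solution exists. The estimators are
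$$
\hat\psi_1=\frac{P_n[TY]}{P_nT},\qquad \hat\psi_2=\frac{P_n[T\hat\mu^{\hat\epsilon}]}{P_nT},
$$
together with their difference $\hat\psi_{\mathrm D}$ and ratio $\hat\psi_{\mathrm R}$.

A negligible remainder alone does not give the limit law stated in their Theorem 4. Let $W,T,Y$ be independent Bernoulli$(1/2)$ variables, and take $\hat\mu_j=1/2$ and $\hat\pi_j=W/2$. The propensity error vanishes at $W=1$, and the regression error vanishes at $W=0$ both before and after targeting. Their product is thus identically zero. If $\bar Y_1$ is the sample mean of $Y$ among observations with $W=1$, then
$$
\hat\psi_2-\tfrac12=\frac{P_n[TW]}{P_nT}\big(\bar Y_1-\tfrac12\big).
$$
The asymptotic variance is $1/8$, whereas $P_0\mathsf D_2(P_0)^2=1/4$. Requiring consistent nuisance estimators repairs the statement.

**Theorem 4 (Asymptotic normality of TMLE).** *Suppose that $0<\mu_0<1$ almost surely. Suppose also that, for each $j$, the fits $\hat\pi_j$ and $\hat\mu_j$ converge in probability to $\pi_0$ and $\mu_0$ in $L_2(P_0)$, and*
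$$
P_0[(\hat\pi_j-\pi_0)(\mu_0-\hat\mu_j^{\hat\epsilon})]=o_P(n^{-1/2}).
$$
*Then, for each $k\in\{1,2,\mathrm D,\mathrm R\}$,*
$$
\sqrt n\{\hat\psi_k-\psi_k(P_0)\}=\sqrt n\,P_n\mathsf D_k(P_0)+o_P(1)\leadsto N\big(0,P_0\mathsf D_k(P_0)^2\big).
$$

## 5 Discussion

The original proof of Theorem 1 computes six families of partial derivatives with respect to cell probabilities, followed by two von Mises remainders. Its discrete calculation holds the reassignment law fixed and ends with the residual $Y-\mathsf E_P[Y\mid A,W]$ in place of $Y-\mu_P$. The stated formula therefore rests on the expansion, and the passage from that expansion to a pathwise derivative is left implicit.

The shortest alternatives we know of are the covariance expansion and the direct score calculation described in Section 1. Both must control how the possibly unbounded regression $\mu_{P_t}$ changes with $t$. The first does so inside a remainder and the second through a derivative, and both then handle the factor $1/p_P$ separately. In (3), the regression $\mu_Q$ has cancelled and the normalization is already included. What is left is to check that a conditional probability changes little when the density changes little. The same calculation covers both $\psi_1$ and $\psi_2$.

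# Supplemental Material

## A Deriving Efficient Influence Functions

### A.1 Proof of Theorems 1 and 2

*The identity.* Both summands of $\mathsf G(P,Q)$ have $P$-mean zero, the first because $\pi_Q$ is a bounded function of $W$, and the second by the definition of $\psi_2(P)$. Under $Q$, conditioning on $W$ gives
$$
Q[\pi_Q(Y-\mu_P)]=Q[\pi_Q(\mu_Q-\mu_P)]=Q[T(\mu_Q-\mu_P)].
$$
Adding $Q[T\{\mu_P-\psi_2(P)\}]$ cancels $\mu_P$ and leaves $p_Q\{\psi_2(Q)-\psi_2(P)\}$. This proves Theorem 2. Taking $Q=P$ shows that $\mathsf D_2(P)$ has mean zero.

*The limit.* Take $Q=P_t$ as in (1). Its density with respect to $P$ is bounded, so (3) applies and reads
$$
\frac{\psi_2(P_t)-\psi_2(P)}{t}=P[\mathsf G(P,P_t)\,s].
$$
The definition of $\pi_{P_t}$ says that $\mathsf E_P[(1+ts)(T-\pi_{P_t})\mid W]=0$. Hence, $P$-almost surely,
$$
|\pi_{P_t}-\pi_P|=\big|t\,\mathsf E_P[s(T-\pi_{P_t})\mid W]\big|\le|t|\,\|s\|_\infty .
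$$
Also $p_{P_t}=p_P+tP[sT]\to p_P$. Therefore $\mathsf G(P,P_t)\to\mathsf D_2(P)$ in $L_1(P)$. Since $s$ is bounded, (2) follows for $\psi_2$.

*The other parameters.* The argument used nothing about $W$ except that it is a function of $O$. Replace $W$ by $O$ itself. Then $\pi_P=T$ and $\mu_P=Y$, so $\psi_2$ and $\mathsf D_2$ become $\psi_1$ and $\mathsf D_1$. The difference and quotient rules in the real variable $t$ give $\mathsf D_{\mathrm D}$ and $\mathsf D_{\mathrm R}$. Finally, $P\mu_P^2\le PY^2$, so all four functions are square integrable when $Y$ is. ∎

### A.2 Proof of Theorem 3

As in Section A.1, it suffices to treat $\psi_2$. Work along an arbitrary sequence $t\to0$, and let $\nu$ be a probability measure dominating $P$ and every $P_t$ in the sequence. Write $r$ and $r_t$ for the square roots of their densities, and let $M_t=(P+P_t)/2$.

Since $P,P_t\le2M_t$, Theorem 2 applies to the pairs $(M_t,P_t)$ and $(M_t,P)$. Subtracting the two identities gives
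$$
\psi_2(P_t)-\psi_2(P)=(P_t-P)f_t,\qquad f_t=\tfrac12\{\mathsf G(M_t,P_t)+\mathsf G(M_t,P)\}. \tag{5}
$$

Call a sequence of functions $h_t$ *tame* if $\limsup M_th_t^2<\infty$. Bounded sequences are tame, $Y$ is tame by hypothesis, and $\mu_{M_t}$ is tame by Jensen's inequality. We use the classical factorization for differentiating a mean (Bickel et al., 1993, Appendix A.5):
$$
(P_t-P)h_t=\int h_t(r_t+r)(r_t-r)\,d\nu,\qquad \int h_t^2(r_t+r)^2\,d\nu\le4M_th_t^2. \tag{6}
$$
By the Cauchy–Schwarz inequality, $(P_t-P)h_t\to0$ for every tame sequence.

Let $\sigma_t$ and $\tau_t$ be the signs of $\mu_{M_t}-\mu_P$ and $\pi_{P_t}-\pi_P$. Both are functions of $W$, so
$$
\begin{aligned}
P|\mu_{M_t}-\mu_P|&=(P-M_t)[\sigma_t(\mu_{M_t}-Y)]\to0,\\
P|\pi_{P_t}-\pi_P|&=(P-P_t)[\tau_t(\pi_{P_t}-T)]\to0.
\end{aligned}
$$
Likewise $p_{P_t}\to p_P$ and $M_t[T\mu_{M_t}]=P[T\mu_{M_t}]+o(1)\to P[T\mu_P]$, whence $\psi_2(M_t)\to\psi_2(P)$. It follows that $f_t$ is tame and converges to $\mathsf D_2(P)$ in $P$-probability.

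Because $(r_t-r)/t\to sr/2$ in $L_2(\nu)$, equations (5) and (6) give
$$
\frac{\psi_2(P_t)-\psi_2(P)}{t}=P[u_ts]+o(1),\qquad u_t=\tfrac12f_t\,(1+r_t/r)\quad\text{on }\{r>0\}.
$$
Here $r_t/r\to1$ in $L_2(P)$, so $u_t\to\mathsf D_2(P)$ in $P$-probability. By (6), $Pu_t^2\le M_tf_t^2$ is eventually bounded. Since $s\in L_2(P)$, the Cauchy–Schwarz inequality makes $u_ts$ uniformly integrable. Thus $P[u_ts]\to P[\mathsf D_2(P)s]$. ∎

## B Proof of Theorem 4

Let $n_j$ and $P_{n,j}$ be the size and empirical law of fold $j$. For fold-specific functions $g=(g_j)$, put
$$
\mathbb G_ng=n^{-1/2}\sum_jn_j(P_{n,j}-P_0)g_j.
$$
If each $g_j$ depends only on data outside fold $j$, then conditioning on those data and applying the Cauchy–Schwarz inequality gives
$$
\mathsf E(\mathbb G_ng)^2\le\sum_j\mathsf E\,P_0g_j^2. \tag{7}
$$

The score $P_n[\hat\pi(Y-\hat\mu^\epsilon)]$ is continuous and nonincreasing in $\epsilon$. For fixed $\epsilon$, by (7), consistency and bounded convergence, it tends in probability to
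$$
P_0\big[\pi_0\{\mu_0-\operatorname{logit}^{-1}(\operatorname{logit}\mu_0+\epsilon\pi_0)\}\big].
$$
This limit is positive for $\epsilon<0$ and negative for $\epsilon>0$. Hence a root exists with probability tending to one, and $\hat\epsilon=o_P(1)$.

Set $f_j^\epsilon=\hat\pi_j(Y-\hat\mu_j^\epsilon)+T\{\hat\mu_j^\epsilon-\psi_2(P_0)\}$. The score equation and conditioning on $W$ give, respectively,
$$
(P_nT)\{\hat\psi_2-\psi_2(P_0)\}=P_nf^{\hat\epsilon},\qquad P_0f_j^\epsilon=P_0[(\hat\pi_j-\pi_0)(\mu_0-\hat\mu_j^\epsilon)].
$$
By hypothesis, therefore, $\sqrt n\,P_nf^{\hat\epsilon}=\mathbb G_nf^{\hat\epsilon}+o_P(1)$.

Since $|\partial_uf_j^u|\le1$, the integral $\int_{-1}^1(\mathbb G_n\partial_uf^u)^2\,du$ has expectation at most $2J$ by (7). On the event $|\hat\epsilon|\le1$,
$$
\{\mathbb G_n(f^{\hat\epsilon}-f^0)\}^2\le|\hat\epsilon|\int_{-1}^1(\mathbb G_n\partial_uf^u)^2\,du=o_P(1).
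$$
Consistency, boundedness and (7) also give $\mathbb G_n\{f^0-p_0\mathsf D_2(P_0)\}=o_P(1)$. Dividing by $P_nT$, which tends to $p_0$, proves the expansion for $\hat\psi_2$.

For $\hat\psi_1$, the equality $\hat\psi_1-\psi_1(P_0)=(p_0/P_nT)\,P_n\mathsf D_1(P_0)$ is exact. The delta method gives the expansions for the difference and the ratio, as $\psi_2(P_0)>0$. The central limit theorem completes the proof. ∎
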